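# A Short Proof of the Popular Assortment Theorem with Endogenous Pricing Under the Brand-Primary Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kök and Xu (2011) study assortments and prices for two brands under nested logit demand and concave operational costs. Their main theorem concerns consumers who choose a brand before a product type. It states that each brand's optimal assortment consists of its most popular types, and that each optimal price is a common markup plus marginal cost. We give a short, self-contained proof, which also covers competing brands. The assortment part takes one exchange of two products, uses no calculus, and holds for every operational cost function. The pricing part takes one derivative and needs only a differentiable cost function. The published proof relies on a quasiconvexity claim, which we show is false as stated. For consumers who choose a type first, with symmetric brands and centralized management, we also recover the known assortment structure and extend it to costs with fixed, linear, and concave power terms.

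*Key words:* assortment planning; pricing; nested multinomial logit model; exchange argument

## 1. Introduction

A retailer with two brands and $n$ product types can form $4^n$ assortments, and each must be priced before it can be evaluated. The task is far easier if only the top few types of each brand need to be considered, because only $(n+1)^2$ candidates then remain. Kök and Xu (2011), hereafter KX, justify this shortcut under the nested multinomial logit model when consumers choose a brand first. Their main theorem, given in their Propositions 1 and 2, says that each brand's optimal assortment is a set of most popular types and that all products carry the same markup over marginal cost. Their Propositions 3 and 4 give the counterpart for competing brands.

KX replace a product by a more popular one *at the same price*. This moves the demand and the operational cost of every product in the category. To control these effects, they differentiate profit with respect to the new product's attractiveness and argue that profit is quasiconvex. We instead *raise the price by the gain in utility*. Consumers then face the same net utilities as before, so no demand and no cost changes, and the retailer keeps the price increase. This is the whole argument for the assortment structure.

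This paper makes three contributions. First, we prove the pricing and assortment conclusions of KX's Propositions 1–4 in full, without assuming that costs are increasing or concave. Second, we show that the auxiliary quasiconvexity clauses of their Propositions 2 and 4 are false as stated, so the new proof also closes a gap. Third, we apply the method when consumers choose a type first and brands are symmetric. We prove KX's centralized results for that model under a wider class of costs. For competition in that model, we prove only part of their assortment result and give a counterexample to another part.

The quasiconvexity method comes from van Ryzin and Mahajan (1999), who treat multinomial logit demand with one exogenous price. Tarhini et al. (2023) study nested logit demand with equal margins. Replacing a product by a better one at a higher price is not a new idea. The closest work is Maddah and Bish (2007), who obtain a dominance property of this kind for multinomial logit demand with newsvendor costs. Flores et al. (2019, Proposition 2) use a replacement argument for the threshold Luce model. Our observation is that this device suffices for KX's assortment theorem, including its nests, its operational costs, and competition. Our pricing proof uses the demand inversion of Berry (1994) and takes market shares as the decision variables, following Song and Xue (2007), Dong et al. (2009), and Li and Huh (2011). No result from these papers is assumed.

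We set up the model in §2, treat the two choice hierarchies in §§3 and 4, compare the proofs in §5, and conclude in §6. The appendix contains the proofs.

## 2. Model

We use the model of KX. The brands are $X$ and $Y$, and the set of product types is $T=\{1,\dots,n\}$. A product is a brand–type pair $k=(b,t)$ with expected utility $u_k$, and a higher $u_k$ means a more popular product. Brand $b$ offers an assortment $S_b\subseteq T$ at freely chosen real prices $r_{bt}$. The net attractiveness of product $k$ is $v_k=\exp(u_k-r_k)$ if it is offered, and $v_k=0$ otherwise. Choosing assortments and prices is therefore the same as choosing numbers $v_k\ge 0$.

Products are grouped into nests. The nests are the brands in the *brand-primary* model and the types in the *type-primary* model. Fix $\mu\ge 1$ and $v_0>0$, and let $V_N=\sum_{k\in N}v_k$. An offered product $k$ in nest $N$ has demand

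$$
P_k=\frac{v_k}{V_N}\cdot\frac{V_N^{1/\mu}}{\Delta},\qquad \Delta=v_0+\sum_{N'}V_{N'}^{1/\mu}. \tag{1}
$$

Other products have $P_k=0$, so a product is offered exactly when its demand is positive. We write $P(N)=V_N^{1/\mu}/\Delta$ for the demand of nest $N$, and $P(0)=v_0/\Delta$ for the no-purchase probability.

An offered product earns $(r_k-c)P_k-C(P_k)$, where $c$ is the unit procurement cost and $C$ is the operational cost. KX take $C$ to be increasing and concave. Here $C$ is any real function on $(0,1)$ unless we say otherwise.

Under *centralized* management, one manager controls both brands and maximizes their total profit. Under *decentralized* management, each brand maximizes its own profit given its rival's assortment and prices. Let $F$ be the set of products that a manager controls. Substituting $r_k=u_k-\ln v_k$ gives that manager's profit as

$$
\Pi=\sum_{k\in F}u_kP_k\;-\sum_{k\in F:\ v_k>0}\big[(c+\ln v_k)P_k+C(P_k)\big]. \tag{2}
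$$

With the $v_k$ as decision variables, the utilities appear only in the first sum.

We call $S\subseteq T$ a *popular set* for brand $b$ if $j\in S$ and $u_{bi}>u_{bj}$ imply $i\in S$. If $u_{b1}>\dots>u_{bn}$, the popular sets are the members of

$$
\mathbf P=\big\{\varnothing,\{1\},\{1,2\},\dots,T\big\}.
$$

Tied types are interchangeable, so when there are ties, membership in $\mathbf P$ is understood up to relabeling them.

## 3. The Brand-Primary Choice Model

### 3.1. Centralized Management

The next two propositions together form the main theorem. We begin with prices.

**Proposition 1.** *Consider the brand-primary model under centralized management, with $C$ differentiable. For any given assortments, optimal prices satisfy*

$$
r^*_{bt}=\frac{\mu}{P(0)^*}+c+C'(P^*_{bt})\qquad\text{for every offered product }(b,t). \tag{3}
$$

The assortment result does not depend on this formula.

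**Proposition 2.** *Consider the brand-primary model under centralized management, with any $C$. At every optimal choice of assortments and prices, $u_{bi}>u_{bj}$ implies $P^*_{bi}\ge P^*_{bj}$. In particular, $S_X^*$ and $S_Y^*$ are popular sets.*

The proposition orders the demands as well as the assortment. If $C$ is concave and differentiable, (3) then shows that the more popular of two products offered by a brand has the weakly lower price.

KX's Proposition 2 also contains the claim from which they derive the assortment structure. It says that if a type $l$ is added at a given price to any given assortments and prices, then category profit is quasiconvex in $\delta=\exp(u_{Xl})$. This claim is false.

**Example 1.** Let $\mu=2$, $v_0=1$, $c=0$, and $C\equiv0$. Brand $X$ offers one product, whose utility and price both equal 1. Brand $Y$ offers one product, whose utility and price both equal 5. Add a product to $X$ at price 2, and put $y=V_X^{1/2}=(1+\delta e^{-2})^{1/2}$, which increases with $\delta$. Brand $X$ has demand $y/(y+2)$ at average price $2-1/y^2$, and brand $Y$ has demand $1/(y+2)$. Category profit is therefore

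$$
\frac{2y-1/y+5}{y+2}=2+h(y),\qquad h(y)=\frac{1-1/y}{y+2}.
$$

Since $h(2)=h(4)=1/8<2/15=h(3)$, profit is not quasiconvex in $\delta$.

The published argument treats products of increasing factors as increasing. This step fails because the factors $C'(P_k)-r_k+c$ are negative whenever price exceeds marginal cost. Proposition 2 shows that the assortment conclusion is nevertheless correct.

### 3.2. Decentralized Management

To a brand manager, the rival's nest is simply a fixed addition to the no-purchase option. The same two arguments therefore describe best responses.

**Proposition 3.** *Consider the brand-primary model under decentralized management, with $C$ differentiable. Given $S_b$ and the rival's assortment and prices, brand $b$'s optimal prices satisfy*

$$
r^*_{bt}=\frac{\mu}{1-P(b)^*}+c+C'(P^*_{bt})\qquad\text{for all }t\in S_b.
$$

**Proposition 4.** *Consider the brand-primary model under decentralized management, with any $C$. In every best response of brand $b$, $u_{bi}>u_{bj}$ implies $P^*_{bi}\ge P^*_{bj}$, so $S_b^*$ is a popular set. Hence both brands offer popular sets at every pure-strategy Nash equilibrium.*

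KX's Proposition 4(i) asserts quasiconvexity of a single brand's profit, again at unrestricted prices. This also fails, at least when prices can be below marginal cost. In Example 1, take $C(P)=4P$ and price the added product at 3. With $y=V_X^{1/2}$ as before, brand $X$ earns $(-y-2/y)/(y+2)=-1+2h(y)$, which is not quasiconvex.

## 4. The Type-Primary Choice Model

This section is not needed for the main theorem. As in KX, brands are now symmetric: $u_{Xt}=u_{Yt}=u_t$ for all $t$.

### 4.1. Centralized Management

The proof of (3) does not depend on how products are grouped into nests.

**Proposition 5.** *Consider the type-primary model under centralized management, with $C$ differentiable. For any given assortments, optimal prices satisfy (3).*

For the assortment, KX assume a fixed-plus-linear cost. We allow

$$
C(P)=\kappa+\alpha P+\lambda P^\beta,\qquad \kappa,\alpha,\lambda\ge0,\quad 0<\beta<1. \tag{4}
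$$

Their Proposition 6 concerns the case $\lambda=0$. The family (4) also includes the economic order quantity and newsvendor costs that motivate their model.

**Proposition 6.** *Consider the type-primary model with symmetric brands under centralized management. Every optimal choice of assortments and prices has the following properties.*

*(i) For any $C$, $u_i>u_j$ implies $P(i)^*\ge P(j)^*$. Hence $S_X^*\cup S_Y^*$ is a popular set.*

*(ii) If $C$ has the form (4) and $u_i>u_j$, then at least as many brands offer type $i$ as offer type $j$. Hence $S_X^*\cap S_Y^*$ is a popular set.*

Part (i) exchanges two whole nests. Part (ii) uses one further move, which splits a type's demand between the two brands and leaves all other demands unchanged.

### 4.2. Decentralized Management

A brand can exchange two nests on its own when its rival is absent from both. This gives the assortment statement of KX's Proposition 8(i), without their restriction on costs.

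**Proposition 7.** *Consider the type-primary model with symmetric brands under decentralized management, with any $C$. Suppose the rival offers neither $i$ nor $j$, and $u_i>u_j$. Then every best response of brand $b$ that offers $j$ also offers $i$.*

KX's Proposition 8(ii) adds that a brand always prefers a more popular type that its rival omits to a less popular type that its rival carries. Their proof treats the case in which the brands have identical assortments and prices. The statement fails for general rival prices.

**Example 2.** Let $n=2$, $u_1=4.01$, $u_2=4$, $\mu=2$, $v_0=1$, $c=0$, and $C\equiv1$. Brand $Y$ offers only type 2, priced so that $v_{Y2}=0.01$. The appendix shows that brand $X$'s best assortment is $\{2\}$.

KX use their part (ii) to derive their Proposition 8(iii), which says that the union of the equilibrium assortments is a popular set. We neither prove nor refute that statement. Proposition 7 shows that an equilibrium could violate it only by having both brands carry a type that is less popular than one carried by neither.

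## 5. Summary and Comparison of the Proofs

Table 1 compares the arguments. Propositions 1–6 are numbered as in KX.

**Table 1. The Original and the New Arguments**

| Result | Argument in KX | Argument here | Cost function here |
|---|---|---|---|
| Prices (1, 3, 5) | Own- and cross-price derivatives, then successive equalization of markups | One derivative in market shares | Differentiable |
| Brand-primary assortments (2, 4) | Quasiconvexity, then drop or replace a product, then reprice | One exchange | Arbitrary |
| Centralized type-primary assortments (6) | Two quasiconvexity arguments and an equal-price comparison | One exchange and one split | Arbitrary in (i), form (4) in (ii) |

The exchange never alters how many products a brand carries. Propositions 2, 4, 6(i), and 7 therefore remain true under a limit on the size of each brand's assortment.

## 6. Conclusion

When prices are free, a manager can collect a product's utility advantage through its price without disturbing demand. Under the brand-primary model, this fact alone forces optimal and equilibrium assortments to be popular sets. Economies of scale affect how many products are offered, but they play no part in ranking them.

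The argument has limits. It needs adjustable prices and a common operational cost function for the exchanged products, so it does not replace quasiconvexity in fixed-price models. Like KX, we do not establish that an equilibrium exists. The full structure of equilibrium assortments under the type-primary model also remains unsettled here.

## Appendix

**Proof of Propositions 1, 3, and 5.** In each case the manager controls whole nests. Let $K$ be $v_0$ plus the sum of $V_N^{1/\mu}$ over the nests that the manager does not control. This is a constant. Let $s$ be the manager's total demand, so that $1-s=K/\Delta$. For each of the manager's offered products $k$, in nest $N$, equation (1) gives

$$
v_k=\frac{P_k}{P(N)}\left(\frac{K\,P(N)}{1-s}\right)^{\mu},
$$

or equivalently

$$
r_k=u_k-\ln P_k-(\mu-1)\ln P(N)+\mu\ln(1-s)-\mu\ln K.
$$

Conversely, given any positive demands with sum $s<1$, substituting these $v_k$ into (1) returns those demands. The manager may thus choose the demands freely in an open set, and at an optimum

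$$
0=\frac{\partial\Pi}{\partial P_k}=r_k-c-C'(P_k)+\sum_l P_l\frac{\partial r_l}{\partial P_k}.
$$

The sum runs over the manager's offered products. By the formula for the prices, it equals

$$
-1-(\mu-1)-\frac{\mu s}{1-s}=-\frac{\mu}{1-s}.
$$

Finally, $1-s=P(0)$ for the category manager, and $1-s=1-P(b)$ for the manager of brand $b$. □

**Proof of Propositions 2 and 4.** Take an optimum or a best response of brand $b$, and let $u_{bi}>u_{bj}$. Interchange the values $v_{bi}$ and $v_{bj}$. The two products share a nest, so no $V_N$ changes. By (1), their demands trade places and all other demands stay the same. The second sum in (2) keeps the same terms, so profit changes by

$$
(u_{bi}-u_{bj})(P_{bj}-P_{bi}).
$$

This cannot be positive, so $P_{bi}\ge P_{bj}$. In particular, if $j$ is offered, then so is $i$. □

**Proof of Proposition 6.** (i) Let $u_i>u_j$, and interchange $v_{bi}$ and $v_{bj}$ for both brands. This swaps two nests and preserves $\Delta$. The corresponding demands trade places, so by (2) profit changes by $(u_i-u_j)(P(j)-P(i))$. Optimality gives $P(i)\ge P(j)$.

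(ii) By (i), we need only rule out that one brand offers $i$ while both offer $j$. Suppose this happens.

We first show that $P(i)>P(j)$. Otherwise the exchange in (i) yields another optimum. The product moved from type $i$ to type $j$ keeps its demand, and $P(0)$ is unchanged, yet its price falls by $u_i-u_j$. The two optima cannot both satisfy (3).

Now put $x=v_{Xj}/V_j\in(0,1)$. Consider a type offered by one brand, with net attractiveness $V$ and demand $Q$. *Split* it by having $X$ and $Y$ offer it with net attractiveness $xV$ and $(1-x)V$. No nest total changes. The two products have demands $xQ$ and $(1-x)Q$, and their prices exceed the old price by $-\ln x$ and $-\ln(1-x)$. Profit therefore changes by $Q\,g(Q)$, where

$$
g(Q)=-x\ln x-(1-x)\ln(1-x)-\frac{\kappa}{Q}-\lambda\big[x^\beta+(1-x)^\beta-1\big]Q^{\beta-1}.
$$

The bracket is positive, so $g$ is strictly increasing unless $\kappa=\lambda=0$, in which case it is a positive constant. Undoing the split of type $j$ is not profitable, so $g(P(j))\ge0$. In either case $g(P(i))>0$. Splitting type $i$ then raises profit, a contradiction. □

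**Proof of Proposition 7.** The rival is absent from nests $i$ and $j$, so interchanging $v_{bi}$ and $v_{bj}$ swaps the two nests. By (1) and (2), brand $b$'s profit changes by $(u_i-u_j)(P_{bj}-P_{bi})$. At a best response, therefore, $P_{bi}\ge P_{bj}$. □

**Verification of Example 2.** Let $R$ be brand $X$'s revenue. Offering only type 2 at price 4 gives $R=4/(1.01+\sqrt{1.01})>1.98$, and hence profit above $0.98$.

For any offered type $t$, put $D_t=v_{Xt}/\sqrt{V_t}$. Then $P_{Xt}=D_t/\Delta$ and $D_t\le\sqrt{v_{Xt}}\le\sqrt{V_t}$. For every $z$,

$$
(r_{Xt}-z)D_t\le\max_r\,(r-z)e^{(4.01-r)/2}=2e^{(2.01-z)/2}.
$$

If $S_X=\{1\}$, then $\Delta=1.1+D_1$, and taking $z=1.95$ gives

$$
\Delta(R-1.95)\le 2e^{0.03}-1.1\times1.95<0.
$$

Profit is thus below $0.95$. If $S_X=\{1,2\}$, then $\Delta\ge1+D_1+D_2$, and taking $z=2.9$ gives

$$
\Delta(R-2.9)\le4e^{-0.445}-2.9<0.
$$

Profit is thus below $0.9$. The empty assortment earns 0, so $\{2\}$ is best. □

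## References

Berry, S. T. 1994. Estimating discrete-choice models of product differentiation. *RAND J. Econom.* **25**(2) 242–262.

Dong, L., P. Kouvelis, Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing Service Oper. Management* **11**(2) 317–339.

Flores, A., G. Berbeglia, P. Van Hentenryck. 2019. Assortment and price optimization under the two-stage Luce model. Preprint, arXiv:1706.08599.

Kök, A. G., Y. Xu. 2011. Optimal and competitive assortments with endogenous pricing under hierarchical consumer choice models. *Management Sci.* **57**(9) 1546–1563.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing Service Oper. Management* **13**(4) 549–563.

Maddah, B., E. K. Bish. 2007. Joint pricing, assortment, and inventory decisions for a retailer's product line. *Naval Res. Logist.* **54**(3) 315–330.

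Song, J.-S., Z. Xue. 2007. Demand management and inventory control for substitutable products. Working paper, Duke University, Durham, NC.

Tarhini, H., B. Maddah, A. Shmayssani. 2023. Pricing, assortment, and inventory decisions under nested logit demand and equal profit margins. *IISE Trans.* **55**(6) 602–615.

van Ryzin, G., S. Mahajan. 1999. On the relationship between inventory costs and variety benefits in retail assortments. *Management Sci.* **45**(11) 1496–1509.
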